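# The price of ignoring signs in confounder importance learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Bayesian methods for treatment effects let the prior on each covariate depend on the strength of its association with the treatment, but not on its direction. We show that such priors cannot reduce variance inflation while keeping omitted variable bias under control. Consider a Gaussian linear model in which effectively $s$ covariates are associated with the treatment. With a flat prior on the treatment effect and bounded variance inflation, every sign-blind prior that improves on least squares by a fixed fraction at one parameter value has worst-case mean squared error at least of order $\sqrt s$ times that of least squares. The prior is otherwise arbitrary and the covariates may be correlated. For the usual empirical Bayes and hierarchical constructions, including confounder importance learning, the factor is at least of order $s$. Both orders are attained. In balanced designs with strong variance inflation the best factor for learned priors is $(2\log 2+o(1))s$. One signed term in the prior makes the factor independent of $s$.

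## 1. Introduction

We study the estimation of a treatment effect $\alpha$ in the model
$$
y\sim N(\alpha d+X\beta,\ I_n), \tag{1.1}
$$
where $d$ is the treatment and $X$ contains $J<n$ covariates. Least squares with all covariates is unbiased. Its variance is needlessly large when the covariates that predict $d$ are instruments, that is, when their $\beta_j$ vanish. Dropping them removes this variance inflation, but creates a bias if they are in fact confounders.

A well-established Bayesian strategy is to let the regression of $d$ on $X$ inform the prior on $\beta$ (Wang et al., 2012; Wilson et al., 2018; Antonelli et al., 2019). In the confounder importance learning (CIL) of Papaspiliopoulos, Rossell and Torrens-Dinarès (2021), covariate $j$ has prior inclusion log-odds $\theta_0+\theta_1|w_j|$, where $w_j$ is its coefficient in the treatment regression. The hyper-parameters are fitted by marginal likelihood, so the data decide whether the predictors of $d$ are treated as confounders or as instruments.

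We ask what is lost by writing $|w_j|$ rather than $w_j$. One might expect very little. The signs still appear in the likelihood, and the flat prior, which ignores $w$ altogether, reproduces least squares. We show that the signs become indispensable as soon as one wants to do better than least squares. Table 1 summarizes the answer.

| Prior | Smallest worst-case risk | Results |
|---|---|---|
| Sign-blind, learned by marginal likelihood | order $s$ | Theorems 3.2 and 4.1(b) |
| Sign-blind, otherwise arbitrary | order $\sqrt s$ | Theorems 3.1 and 4.1(a) |
| Allowed to use the signs | order 1 | Proposition 4.2 |

*Table 1. Worst-case mean squared error of the posterior mean, relative to least squares, among priors that remove a fixed fraction of the variance inflation at $\beta=0$. The design is balanced, with $s$ covariates and a fixed variance inflation factor.*

The closest earlier results concern priors that do not use the treatment mechanism at all. Robins and Ritov (1997) and Ritov et al. (2014) showed that these can fail in infinite-dimensional models where simple estimators succeed. Bickel and Ritov (2003) showed that no single rate-optimal estimate can be plugged efficiently into all linear functionals. For model (1.1), Hahn et al. (2018) identified regularization-induced confounding. Linero (2021) traced it to the prior concentrating the selection bias near zero, and computed the bias of ridge priors; see also DiTraglia and Liu (2025). We borrow from this literature the device of randomizing the treatment mechanism.

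Our setting differs in three ways. The prior may know everything about the treatment except the signs. A uniformly good prior exists, so the obstruction has to be derived from the gain in variance alone. Finally, the signs enter the likelihood, so the posterior mean is not a plug-in estimator. To our knowledge, neither a lower bound valid for all such priors nor the exact size of the loss was known.

On the positive side, it is classical that a non-Bayesian rule can approach the variance of the short regression at a bounded cost in maximum risk (Bickel, 1984; Armstrong et al., 2025). Priors that use the fitted treatment or propensity score were proposed by Hahn et al. (2018), Ray and van der Vaart (2020), Linero (2021) and Breunig et al. (2022). Our last proposition combines that idea with the bounded influence of Laplace tails (Pericchi and Smith, 1992; Magnus, 2002), in the spirit of Efron and Morris (1971). It serves as a benchmark. Our contribution is the first two rows of Table 1.

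Section 2 defines sign-blind priors. Section 3 gives the lower bounds, Section 4 gives priors that attain them, and Section 5 discusses their scope. Complete proofs are in the supplementary material.

## 2. Framework

### 2.1 Model

We condition on $(d,X)$, assumed to have full column rank, and take the error variance as known. Write the least squares decomposition
$$
d=Xw+\nu,\qquad X^\top\nu=0,
$$
and assume $w\ne0$. The least squares estimate of $\alpha$ has standard error $\sigma=1/\|\nu\|$.

For $\epsilon\in\{-1,1\}^J$ let $w^\epsilon=(\epsilon_j|w_j|)_{j\le J}$ and $d^\epsilon=Xw^\epsilon+\nu$. The designs $(d^\epsilon,X)$ share the covariates, the treatment residuals and the sizes of all treatment coefficients. The observed design is one of them.

Throughout, $\hat\alpha$ denotes the posterior mean. Its risk in design $\epsilon$, relative to least squares, is
$$
R_\epsilon(\alpha,\beta)=\sigma^{-2}E(\hat\alpha-\alpha)^2 .
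$$
When $\alpha$ has a flat prior the risk does not depend on $\alpha$, and we write $R_\epsilon(\beta)$. In that case a prior on $\beta$ means any non-zero measure $\Pi$ with $\int e^{-c\|\beta\|^2}\Pi(d\beta)<\infty$ for all $c>0$. This includes all proper priors and the flat prior.

### 2.2 Sign-blind priors

**Definition 2.1.** A prior is *sign-blind* if it is the same for all designs $(d^\epsilon,X)$. It may depend in any way on $X$, $\nu$ and $|w_1|,\dots,|w_J|$.

For each $\theta$, the CIL prior with least squares features and fixed slab distributions is sign-blind. If the covariates are orthogonal, the same holds with LASSO features. It also holds, for orthogonal covariates, if inclusion probabilities are derived from a Gaussian treatment regression with independent symmetric coefficient priors. We require neither independence nor symmetry of the $\beta_j$.

### 2.3 Effective number of covariates

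Let $x_j$ be the $j$th column of $X$ and $K=\sum_jw_j^2x_jx_j^\top$. Define
$$
s=\frac{(\operatorname{tr}K)^2}{\operatorname{tr}K^2},\qquad V=1+\sigma^2\operatorname{tr}K,\qquad \rho=1-\frac1V .
$$
We interpret $s$ as the effective number of covariates associated with the treatment. For example, suppose that $k$ of the numbers $|w_j|\|x_j\|$ are equal and the rest vanish. If the normalized Gram matrix of those $k$ covariates has largest eigenvalue $\lambda$, then $k/\lambda\le s\le k$.

The variance inflation factor of design $\epsilon$ is $V_\epsilon=\|d^\epsilon\|^2/\|\nu\|^2$, and $V$ is its average over $\epsilon$. An oracle who knows that $\beta=0$ attains relative risk $1/V_\epsilon$.

We call a design *balanced* if its covariates are orthogonal and all $|w_j|\|x_j\|$ are equal. Then $s=J$ and $V_\epsilon=V$.

## 3. Lower bounds

### 3.1 Arbitrary priors

Fix any $\beta^0\in\mathbb R^J$, the leading case being $\beta^0=0$. We add confounding in the direction of the treatment coefficients and average over the signs:
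$$
\bar R(t)=2^{-J}\sum_\epsilon R_\epsilon(\beta^0+tw^\epsilon).
$$

**Theorem 3.1.** *Let $\delta\in(0,1)$ and $1<V_1\le V_2<\infty$. There is a constant $C$, depending only on $(\delta,V_1,V_2)$, with the following property. Consider any design with $V\in[V_1,V_2]$, a flat prior on $\alpha$, any sign-blind prior on $\beta$, and any $\beta^0$. If $\bar R(0)\le1-\delta$, then*
$$
\bar R(t)\ \ge\ \frac{t^2}{C\sigma^2}\qquad\text{whenever}\quad C\le \frac t\sigma\le\frac{s^{1/4}}C .
$$
*In particular, $\max_\epsilon\sup_\beta R_\epsilon(\beta)\ge\sqrt s/C^3$ whenever $s\ge C^8$.*

A prior tailored to one guessed sign pattern is formally sign-blind, so the bound cannot hold for each pattern separately. The average is immaterial, however, if the covariates are orthogonal, $\beta^0=0$, and the prior is invariant to changing the sign of any $\beta_j$. All its terms are then equal, and the theorem applies to the observed design.

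The proof, in Section S2, examines the residual $\zeta$ left by a draw of $\beta$ from its posterior at the true $\alpha$. This conditional posterior does not involve the signs. A single scalar $b$, a weighted inner product between $\zeta$ and the data, measures how much the prior shrinks. We show that if the risk is $o(t^2/\sigma^2)$ at one large $t$, then $b$ is negligible. When $b$ is negligible, flipping a few signs introduces confounding of order $\sigma$ without moving the posterior mean. The posterior mean is then a regular estimator in the sense of Hájek (1970), and such an estimator cannot improve on least squares.

### 3.2 Priors learned by marginal likelihood

Now let $\{\Pi_\theta\}$ be a family of sign-blind joint priors on $(\alpha,\beta)$. The prior on $\alpha$ need not be flat and may have an atom at zero. For some $\eta>0$ and some $(\alpha^0,\beta^0)$, we assume the following.

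**L1.** There is a sign-blind measure $\bar\Pi$ such that $\Pi_\theta\le\bar\Pi$ for all $\theta$, and $\bar\Pi(a\le\alpha<a+\sigma)\le e^{\eta s}$ for all $a\in\mathbb R$.

**L2.** Some member $\Pi_{\theta^0}$ gives mass at least $e^{-\eta s}$ to
$$
\mathcal B=\{(\alpha,\beta):V(\alpha-\alpha^0)^2/\sigma^2+\|X(\beta-\beta^0)\|^2\le\eta s\}.
$$

Condition L1 limits the complexity of the family. Condition L2 asks that some parameter value can receive more than exponentially small weight. Inference uses $\Pi_{\hat\theta}$, where $\hat\theta$ is any measurable choice whose marginal likelihood is at least that of $\theta^0$. A proper hierarchical prior is a family with one member, and satisfies L1 automatically.

Given $r>0$, draw $\epsilon$ uniformly and generate $y$ in design $\epsilon$ from
$$
\alpha^*=\alpha^0-\rho t,\qquad \beta^*=\beta^0+tw^\epsilon,\qquad t=\sigma\sqrt{rs/\rho}. \tag{3.1}
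$$

**Theorem 3.2.** *Assume L1–L2 and (3.1).*

*(a) For every $\delta\in(0,1)$ and $V_1>1$ there are $r,\eta_0,s_0>0$ such that the following holds whenever $V\ge V_1$, $s\ge s_0$ and $\eta\le\eta_0$. With probability at least $1-\delta$,*
$$
\Pi_{\hat\theta}\Big(\alpha-\alpha^*\ge\frac\sigma2\sqrt{\rho rs}\ \Big|\ y\Big)\ge1-\delta
\qquad\text{and}\qquad
\hat\alpha-\alpha^*\ge\frac\sigma3\sqrt{\rho rs}.
$$

*(b) Consider balanced designs with $s\to\infty$, $V\to\infty$ and $\eta\to0$. For every fixed $r<2\log2$, $(\hat\alpha-\alpha^*)^2/(\sigma^2s)\to r$ in probability. Hence*
$$
\max_\epsilon\sup_{\alpha,\beta}R_\epsilon(\alpha,\beta)\ge(2\log2-o(1))\,s .
$$

The confounding in (3.1) is easy to detect. In a balanced design with $\beta^0=0$, the $z$-statistic comparing the regressions with and without covariates has mean $\sqrt{rs}$. Nevertheless, the posterior concentrates away from $\alpha^*$, so credible intervals fail along with the posterior mean. The constant in (b) has a simple explanation. Ignoring the confounding costs $rs/2$ in log-likelihood, whereas guessing all the signs costs $s\log2$ in log-prior mass.

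**Corollary 3.3.** *Consider CIL with known error variance, any fixed proper slab distributions, prior probability $1/2$ for $\alpha=0$, and inclusion probabilities truncated to $[1/J,0.95]$, where $J\ge2$. Suppose that the features do not depend on the signs. Then L1–L2 hold at $(\alpha^0,\beta^0)=(0,0)$ with $\eta s=C\log J$, for an absolute constant $C$. Hence Theorem 3.2 applies to the empirical Bayes version of CIL whenever $s/\log J\to\infty$.*

For instance, suppose that $\sigma\asymp n^{-1/2}$, $s\asymp n$ and $V$ is fixed. Least squares is uniformly root-$n$ consistent. CIL is not uniformly consistent, and no prior achieving the gain in Theorem 3.1 has a uniform rate better than $n^{-1/4}$.

## 4. Priors attaining the bounds

In this section $\alpha$ has a flat prior.

### 4.1 Sign-blind priors

**Theorem 4.1.** *Consider a balanced design with any $V>1$.*

*(a) For each $\delta>0$ there is a sign-blind prior such that, for all $\epsilon$,*
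$$
R_\epsilon(0)\le\frac1V+\delta,\qquad \sup_\beta R_\epsilon(\beta)\le C_\delta\sqrt s ,
$$
*where $C_\delta$ depends only on $\delta$.*

*(b) There is a proper sign-blind prior on $\beta$, with mass $1/2$ at zero, such that for all $\epsilon$,*
$$
R_\epsilon(0)\le\frac1V+\frac4s,\qquad \sup_\beta R_\epsilon(\beta)\le\big(\sqrt{2s\log2}+6\big)^2 .
$$
*Together with the prior $d\alpha/\sigma$, it satisfies L1–L2 with $\eta s=1+\log V$.*

Part (a) shows that Theorem 3.1 has the right order. Part (b) shows the same for Theorem 3.2, and that the constant $2\log2$ is exact when $V\to\infty$ and $\log V=o(s)$.

The prior in (a) adds an atom at zero to a flat prior, with a carefully calibrated weight. The prior in (b) is the law of a sum of geometrically many terms, each of which guesses the entire sign vector at random.

### 4.2 Restoring the signs

Consider any design, and let $\rho_d=\|Xw\|^2/\|d\|^2$ be the $R^2$ of its treatment regression. Let $\mathcal L$ be the law of $c\,\sigma\rho_d^{-1/2}w$, where $c$ has the Laplace density $e^{-|c|}/2$. For a prior $\Pi$ on $\beta$ and $q\in(0,1]$, define, up to normalization,
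$$
\Pi_q=\Pi+q\,\Pi*\mathcal L .
$$
In words, the fitted treatment $Xw$ is offered as one additional covariate, with prior inclusion odds $q$.

**Proposition 4.2.** *Under $\Pi_q$ the relative risk is at most $\big(3+\sqrt{2\log(4/q)}\big)^2$ at every $\beta$, even if $\Pi$ was chosen using the data. If $\Pi$ is a fixed probability measure, then replacing it by $\Pi_q$ increases the $\Pi$-average of the relative risk by at most $5\sqrt q$.*

Taking $\Pi$ to be the point mass at zero gives the last row of Table 1. One may equally take $\Pi$ to be a fitted CIL prior for $\beta$.

## 5. Discussion

The sizes of the treatment coefficients tell a prior which covariates could cause bias. Their signs tell it how many small biases could add up. In the least favourable case of Theorem 3.1, with a balanced design and $\beta^0=0$, each $\beta_j$ is only of order $s^{-1/4}$ standard errors. Yet together they produce an error of order $s^{1/4}$ standard errors. No choice of slab, link function, unsigned features or prior dependence prevents this, unless one gives up the variance reduction.

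These findings do not conflict with the evidence reported for CIL. Its asymptotic theory keeps the dimension fixed, and its simulations use a moderate number of strong confounders.

We have assumed Gaussian errors with known variance, $J<n$, and one treatment of interest. An intercept or further treatments with flat priors can be projected out first, provided they are orthogonal to $\nu$. The constant in Theorem 3.1 comes from a compactness argument and is not explicit. Corollary 3.3 does not cover the expectation-propagation approximation to $\hat\theta$, nor LASSO features for correlated covariates, which can carry some information about the signs.

# Supplementary material

## S1. Canonical form

Rescaling $d$, and inversely $\alpha$, changes neither the relative risks nor $s$, $V$ and $t/\sigma$. We therefore assume $\operatorname{tr}K=1$, so that $V=1+\sigma^2$ and $\rho=\sigma^2/V$.

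Identify the column space of $X$ isometrically with $\mathbb R^J$. Put
$$
\mu=X\beta,\qquad v_j=|w_j|x_j,\qquad u=Xw^\epsilon=\sum_j\epsilon_jv_j .
$$
The least squares estimate $Z_0$ of $\alpha$ and the projection $Z$ of $y$ on that space are sufficient, and
$$
Z_0=\alpha+\sigma g,\qquad Z=\alpha u+\mu+\xi,
$$
where $g\sim N(0,1)$ and $\xi\sim N(0,I_J)$ are independent. We regard priors on $\beta$ as priors on $\mu$, and write $\varphi$ for the standard normal density in any dimension.

Since $K=\sum_jv_jv_j^\top$, we have $\sum_{j,k}(v_j^\top v_k)^2=1/s$. For uniform $\epsilon$ this gives
$$
E\|u\|^2=1,\qquad \operatorname{Var}\|u\|^2\le\frac2s,\qquad E\,u^\top Ku=\frac1s,\qquad\sum_j\|v_j\|^4\le\frac1s. \tag{S1}
$$

Translating a prior by a vector that does not depend on $\epsilon$ preserves sign-blindness. In Sections S2 and S3 we may thus assume that $\beta^0=0$ and that the true $\alpha$ is zero.

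## S2. Proof of Theorem 3.1

### S2.1 Auxiliary results

Let $\langle\cdot\rangle$ denote the average over $\mu$ under the probability measure proportional to $\varphi(Z-\mu)\Pi(d\mu)$. This measure depends on $Z$ but not on $(\epsilon,Z_0)$. Define
$$
\zeta=Z-\mu,\qquad A=u^\top\zeta,\qquad\kappa=(\|u\|^2+\sigma^{-2})^{-1},\qquad U=\sqrt\kappa\,(A+Z_0/\sigma^2).
$$
The joint posterior is proportional to
$$
\exp\{\alpha U/\sqrt\kappa-\alpha^2/(2\kappa)\}\,\varphi(\zeta)\,d\alpha\,\Pi(d\mu).
$$
Hence $\alpha\mid\mu,y\sim N(\sqrt\kappa U,\kappa)$, and the posterior expectation of a function $f$ of $\mu$ is
$$
[f]=\frac{\langle fe^{U^2/2}\rangle}{\langle e^{U^2/2}\rangle}.
$$
In particular $\hat\alpha=\sqrt\kappa\,[U]$. Since $U^2$ and $e^{U^2/2}$ are both increasing functions of $U^2$, we have $\langle U^2\rangle\le[U^2]$.

**Lemma S1.** *Fix $\epsilon$ and the true $\mu$, and let $R<\infty$ be the relative risk. Then $E\,\kappa[U^2]\le\sigma^2(R+\sqrt R)$.*

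*Proof.* Differentiation gives $\partial\hat\alpha/\partial Z_0=\operatorname{Var}(\alpha\mid y)/\sigma^2\ge0$. Gaussian integration by parts in $Z_0$, justified by Tonelli's theorem, yields
$$
E\operatorname{Var}(\alpha\mid y)=E(\hat\alpha Z_0)\le\sigma^2\sqrt R .
$$
Now use $\kappa[U^2]\le E(\alpha^2\mid y)=\hat\alpha^2+\operatorname{Var}(\alpha\mid y)$. ∎

Let $P_t$ be the law of $(\epsilon,Z_0,Z)$ when $\epsilon$ is uniform, $Z_0=\sigma g$ and $Z=tu+\xi$. Write $z_j=v_j^\top Z$. Define a second law $Q_t$ as follows. The pair $(Z_0,Z)$ is distributed as under $P_0$. Given this pair, the $\epsilon_j$ are independent with means $\tanh(tz_j)$. Note that $Q_0=P_0$.

**Lemma S2.** *The total variation distance between $P_t$ and $Q_t$ is at most $t^2/(2\sqrt s)$.*

*Proof.* Their densities with respect to $P_0$ are $\exp(tu^\top Z-t^2\|u\|^2/2)$ and $\exp(tu^\top Z)/\prod_j\cosh(tz_j)$. By $\log\cosh x\le x^2/2$ and (S1),
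$$
\mathrm{KL}(P_t,Q_t)\le\frac{t^2}2E_{P_t}\big(Z^\top KZ-\|u\|^2\big)=\frac{t^4}{2s}.
$$
Apply Pinsker's inequality. ∎

For a probability measure $F$ on $\mathbb R$ that integrates $e^{x^2/2}$, let $F^*$ be the probability measure proportional to $e^{x^2/2}F(dx)$.

**Lemma S3.** *For each $B<\infty$, the map $F\mapsto\int x\,dF^*$ is uniformly continuous, for the bounded Lipschitz metric, on $\{F:\int x^2dF^*\le B\}$.*

*Proof.* Take $N\ge\sqrt{2B}$ and a Lipschitz function $\chi$ with $1_{[-N,N]}\le\chi\le1_{[-N-1,N+1]}$. Put
$$
T_N(F)=\frac{\int x\chi e^{x^2/2}dF}{\int\chi e^{x^2/2}dF}=\frac{\int x\chi\,dF^*}{\int\chi\,dF^*}.
$$
Since $\int x^2dF\le\int x^2dF^*\le B$, both denominators are at least $1-B/N^2\ge1/2$. The first expression shows that $T_N$ is Lipschitz in $F$ on the given set. The second shows that
$$
\Big|T_N(F)-\int x\,dF^*\Big|\le \frac BN+\frac{2B^{3/2}}{N^2}.
$$
The map is therefore a uniform limit of Lipschitz maps. ∎

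### S2.2 Proof of the theorem

Suppose that no constant $C$ works. Then there is a sequence of designs, priors and values $t$ along which
$$
t\to\infty,\qquad t=o(s^{1/4}),\qquad\bar R(t)=o(t^2),\qquad\bar R(0)\le1-\delta .
$$
Passing to a subsequence, $\sigma$ converges to some $\sigma_\infty\in(0,\infty)$. By (S1), $\|u\|^2\to1$ and $\kappa-\rho\to0$ in probability whenever $\epsilon$ is uniform.

Enlarge each of the laws $P_h$ and $Q_h$, $h\in\mathbb R$, by a draw of $\mu$ from $\langle\cdot\rangle$, conditionally independent of $(\epsilon,Z_0)$ given $Z$. The same kernel is used in every case, so Lemma S2 remains valid. Define
$$
\zeta_j=v_j^\top\zeta,\qquad\Lambda^2=\sum_j\zeta_j^2,\qquad b=\sum_jz_j\zeta_j,\qquad D^2=\sum_jz_j^4 .
$$
These are functions of $(Z,\mu)$, whose law is the same under every $Q_h$. Under that law $ED^2\le3/s$, by (S1).

We have $A=\sum_j\epsilon_j\zeta_j$. The inequality $|\tanh x-x|\le x^2$ and Cauchy–Schwarz give
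$$
\big|E_{Q_h}(A\mid Z,\mu)-hb\big|\le h^2D\Lambda,\qquad\operatorname{Var}_{Q_h}(A\mid Z,\mu)\le\Lambda^2. \tag{S2}
$$

*Step 1: $\Lambda$ is bounded in probability.* Averaging Lemma S1 over $\epsilon$ gives $[U^2]=O_P(1)$ under $P_0$. Hence $\langle U^2\rangle$, $U$ and $A$ are all $O_P(1)$. Given $(Z,\mu)$, the variable $A$ is a Rademacher sum with second moment $\Lambda^2$ and fourth moment at most $3\Lambda^4$. The Paley–Zygmund inequality gives
$$
P_0(A^2\ge\Lambda^2/2\mid Z,\mu)\ge1/12 .
$$
Therefore $\Lambda=O_P(1)$.

*Step 2: $b$ tends to zero in probability.* Under $P_t$, Lemma S1 gives $[U^2]=o_P(t^2)$, and hence $A=o_P(t)$. By Lemma S2 the same holds under $Q_t$. On the other hand, (S2), Step 1 and $t^2D=o_P(1)$ show that $A=tb+O_P(1)$ under $Q_t$. Thus $b=o_P(1)$ under $Q_t$, and so under every $Q_h$.

*Step 3: local confounding does not move the posterior mean.* Fix $h\in\mathbb R$. Given $(Z_0,Z,\mu)$, draw pairs $(\epsilon_j,\epsilon'_j)$ independently over $j$, in such a way that $\epsilon_j$ is uniform, $\epsilon'_j$ has mean $\tanh(hz_j)$, and they differ with probability $|\tanh(hz_j)|/2$. This couples $P_0$ with $Q_h$. Primes will mark quantities computed from $\epsilon'$.

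Given $(Z,\mu)$, the mean of $A'-A$ is within $h^2D\Lambda$ of $hb$. Its variance is at most
$$
2|h|\sum_j|z_j|\zeta_j^2\le2|h|D^{1/2}\Lambda^2 .
$$
By Steps 1 and 2, $A'-A=o_P(1)$. Lemma S2 gives $\kappa'-\rho=o_P(1)$, so $U'-U=o_P(1)$. It follows that
$$
\big\langle\min(|U'-U|,2)\big\rangle=o_P(1).
$$
This quantity bounds the bounded Lipschitz distance between the laws of $U$ and $U'$ under $\langle\cdot\rangle$.

The event $\{\|u\|^2\le2\}$ has $P_h$-probability tending to one. Restricted to it, $dP_h/dP_0$ has second moment at most $e^{2h^2}$ under $P_0$. Thus $P_h$ is contiguous to $P_0$, and by Lemma S2 so is $Q_h$. Consequently the bound $[U^2]=O_P(1)$ also holds for its primed version. Lemma S3 now gives $\hat\alpha'-\hat\alpha=o_P(1)$. Using Lemma S2 once more, any weak limit of $\hat\alpha$ under $P_0$ is also its weak limit under $P_h$.

*Step 4: contradiction.* Along a subsequence, $(\hat\alpha,Z_0,u^\top Z)$ converges weakly under $P_0$ to some $(T,G_0,G_1)$. Here $G_0\sim N(0,\sigma_\infty^2)$ and $G_1\sim N(0,1)$ are independent. By Fatou's lemma,
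$$
ET^2\le(1-\delta)\sigma_\infty^2 .
$$

We use Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6). If a statistic and a likelihood ratio converge jointly under the null to $(T,L)$ with $EL=1$, then under the alternative the statistic converges to the law $B\mapsto E\{1_B(T)L\}$.

For the alternative $P_h$, this and Step 3 give $E(Te^{hG_1-h^2/2})=ET$ for every $h$. Differentiating at zero yields $E(TG_1)=0$.

Next take the alternative $(\alpha,\mu)=(h,0)$. Because the prior on $\alpha$ is flat, the law of $\hat\alpha$ is its null law shifted by $h$. With $S=G_1+G_0/\sigma_\infty^2$, we obtain
$$
E\big(Te^{hS-h^2ES^2/2}\big)=ET+h ,
$$
and so $E(TS)=1$.

The two identities give $E(TG_0)=\sigma_\infty^2$. By Cauchy–Schwarz, $ET^2\ge\sigma_\infty^2$, which is a contradiction.

The last assertion of the theorem follows by taking $t=\sigma s^{1/4}/C$. ∎

## S3. Proof of Theorem 3.2

In canonical form the truth is $(\alpha^*,\mu^*)=(0,tu)$, where $t^2=rVs$, and $\alpha^0=\rho t$. For a candidate value $\alpha$, write $\tau=t-\alpha$. The likelihood ratio against the truth is
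$$
\ell(\alpha,\mu)=\exp\Big(\frac{\alpha g}\sigma-\frac{\alpha^2}{2\sigma^2}\Big)\frac{\varphi(\xi+\tau u-\mu)}{\varphi(\xi)} .
$$

### S3.1 Auxiliary result

We bound the numerator and denominator of the posterior separately, as in Ghosal et al. (2000) and Castillo (2008). In the numerator, the randomness of the signs takes the place of an assumption of small prior mass.

**Lemma S4.** *Fix $N\ge1$, $\gamma\in(0,1)$ and $r,r'>0$ with $(1-\gamma)r'>(1+\gamma)r$. There are $\eta_0,c,s_0>0$, depending only on these four numbers, such that the following holds under L1–L2 when $\eta\le\eta_0$ and $s\ge s_0$.*

*Let $\mathcal G$ be an event for $(\epsilon,\xi)$ on which $\|u\|^2\le1+\gamma$. Suppose that, for a function $h\ge0$ and all fixed $x\in\mathbb R^J$ and $\tau\in\mathbb R$,*
$$
2^{-J}\,\#\{\epsilon:(\epsilon,x-\tau u)\in\mathcal G\}\le2e^{-h(\tau)^2/2}. \tag{S3}
$$
*Let $\mathcal A\subset\mathbb R$ be a Borel set on which $\alpha^2/\sigma^2+h(t-\alpha)^2\ge r's$. Then, with probability at least $P(\mathcal G)-3N^{-2}$,*
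$$
E\big\{(1+|\alpha|/\sigma)1_{\mathcal A}(\alpha)\mid y,\hat\theta\big\}\le e^{-cs}.
$$

*Proof.* We start with the denominator. Write $\log\ell=\Delta^\top(g,\xi)-\|\Delta\|^2/2$, where $\Delta=(\alpha/\sigma,\ \mu-\tau u)$. Suppose $\|u\|^2\le1+\gamma$. At the centre $(\rho t,0)$ of $\mathcal B$,
$$
\|\Delta\|^2=\frac{\rho^2t^2}{\sigma^2}+(1-\rho)^2t^2\|u\|^2\le(1+\gamma)\frac{t^2}V=(1+\gamma)rs .
$$
By the triangle inequality, throughout $\mathcal B$,
$$
\|\Delta\|\le M:=\sqrt{(1+\gamma)s}\,(\sqrt r+2\sqrt\eta).
$$
Apply Jensen's inequality to $\Pi_{\theta^0}$ conditioned on $\mathcal B$. Given $\epsilon$, the averaged linear term is a centred Gaussian variable with variance at most $M^2$. Hence, except with conditional probability at most $N^{-2}$,
$$
\int\ell\,d\Pi_{\hat\theta}\ge\int\ell\,d\Pi_{\theta^0}\ge\exp(-\eta s-M^2/2-NM). \tag{S4}
$$

For the numerator, fix $(\alpha,\mu)$. For each $\epsilon$, substitute $x=\xi+\tau u$ in the integral over $\xi$. This gives
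$$
E\Big\{1_{\mathcal G}\frac{\varphi(\xi+\tau u-\mu)}{\varphi(\xi)}\Big\}
=\int\varphi(x-\mu)\,2^{-J}\#\{\epsilon:(\epsilon,x-\tau u)\in\mathcal G\}\,dx
\le2e^{-h(\tau)^2/2}.
$$
Since $\bar\Pi$ does not depend on $\epsilon$, Tonelli's theorem shows that the expectation of
$$
1_{\mathcal G}\,1_{\{|g|\le N\}}\int_{\alpha\in\mathcal A}(1+|\alpha|/\sigma)\,\ell\,d\bar\Pi
$$
is at most
$$
2e^{-(1-\gamma)r's/2}\int\Big(1+\frac{|\alpha|}\sigma\Big)\exp\Big(\frac{N|\alpha|}\sigma-\frac{\gamma\alpha^2}{2\sigma^2}\Big)d\bar\Pi
\le C_{N,\gamma}\,e^{\eta s-(1-\gamma)r's/2}.
$$
The last step sums L1 over intervals of length $\sigma$. By Markov's inequality, the variable exceeds $N^2$ times this bound with probability at most $N^{-2}$. Also $P(|g|>N)\le N^{-2}$ and $\Pi_{\hat\theta}\le\bar\Pi$.

Divide by (S4). The logarithm of the resulting bound is
$$
-\frac s2\Big\{(1-\gamma)r'-(1+\gamma)(\sqrt r+2\sqrt\eta)^2-4\eta\Big\}+O(\sqrt s).
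$$
This is at most $-cs$ for small $\eta$ and large $s$. ∎

### S3.2 Proof of part (a)

Let $\omega=(V_1-1)/4$. Choose $\gamma\in(0,1/4)$ and $N\ge1$ such that
$$
(1-\gamma)(1-4\gamma)^2(1+\omega)>1+\gamma,\qquad 5N^{-2}\le\delta/2 .
$$
Set $r=\gamma^2/\{N^2(1+\omega)\}$ and $r'=(1-4\gamma)^2(1+\omega)r$. Define
$$
\mathcal G=\Big\{|u^\top\xi|\le N,\ \ \big|\|u\|^2-1\big|\le\gamma,\ \ \|K^{1/2}\xi\|\le1+\gamma,\ \ \|K^{1/2}u\|\le N/\sqrt s\Big\}.
$$
The variable $\xi^\top K\xi$ has mean 1 and variance $2/s$. Together with (S1), this gives $P(\mathcal G^c)\le2N^{-2}+4/(\gamma^2s)$.

If $(\epsilon,x-\tau u)\in\mathcal G$, then
$$
|u^\top x|\ge(1-\gamma)|\tau|-N,\qquad\|K^{1/2}x\|\le1+\gamma+N|\tau|/\sqrt s .
$$
For fixed $x$, the variable $u^\top x$ is a Rademacher sum with variance $\|K^{1/2}x\|^2$. Hoeffding's inequality therefore gives (S3) with
$$
h(\tau)=\frac{\{(1-\gamma)|\tau|-N\}_+}{1+\gamma+N|\tau|/\sqrt s}.
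$$
This function is non-decreasing in $|\tau|$. With $\tau_0=\gamma\sqrt s/N=\sqrt{(1+\omega)rs}$, it follows that
$$
h(\tau)\ge(1-3\gamma)\min(|\tau|,\tau_0)-N .
$$

Take $\mathcal A=\{\alpha:|\alpha-\rho t|\ge\rho t/2\}$. On this set,
$$
\frac{\alpha^2}{\sigma^2}+\tau^2=\frac{t^2}V+\frac{(\alpha-\rho t)^2}\rho\ge rs\Big(1+\frac{\sigma^2}4\Big)\ge\tau_0^2 .
$$
Hence also $\alpha^2/\sigma^2+\min(|\tau|,\tau_0)^2\ge\tau_0^2$. By the triangle inequality, for large $s$,
$$
\{\alpha^2/\sigma^2+h(\tau)^2\}^{1/2}\ge(1-3\gamma)\tau_0-N\ge\sqrt{r's}.
$$

Lemma S4 applies. For large $s$, with probability at least $1-\delta$, the posterior mass of $\mathcal A$ is at most $e^{-cs}$ and
$$
\hat\alpha\ge\frac{\rho t}2(1-e^{-cs})-\sigma e^{-cs}.
$$
Since $\rho t=\sigma\sqrt{\rho rs}$ and $\rho\ge1-1/V_1$, both assertions follow. ∎

### S3.3 Proof of part (b)

In a balanced design we can choose coordinates in which $u=\epsilon/\sqrt s$. Let $\mathcal G=\{\|\xi\|^2\le2s\}$, whose probability tends to one. Let $H$ be the binary entropy function in nats, and choose $L\ge2$ so large that
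$$
r':=2\{\log2-H(2/L^2)\}>r .
$$

Suppose that $|\tau|\ge L\sqrt s$ and $\|x-\tau u\|^2\le2s$. Each coordinate with $\tau\epsilon_jx_j\le0$ contributes at least $L^2$ to this squared norm, so there are at most $2s/L^2$ such coordinates. For fixed $x$, this confines $\epsilon$ to a Hamming ball with at most $e^{sH(2/L^2)}$ points. Thus (S3) holds with $h(\tau)^2=r's$ for $|\tau|\ge L\sqrt s$, and $h(\tau)=0$ otherwise.

Apply Lemma S4 with $\mathcal A=\{\alpha:|t-\alpha|\ge L\sqrt s\}$, a sufficiently small $\gamma$, and arbitrarily large $N$. Since $\sigma\to\infty$,
$$
\frac{|\hat\alpha-t|}\sigma\le\frac{L\sqrt s}\sigma+o_P(1)=o_P(\sqrt s).
$$
Finally, $t/\sigma=\sqrt{rs/\rho}$ and $\rho\to1$, which proves the convergence. The risk bound follows from Fatou's lemma on letting $r$ increase to $2\log2$. ∎

## S4. Proof of Corollary 3.3

Taking $\theta_1=0$ and $\theta_0$ sufficiently negative makes every inclusion probability equal to $1/J$. This prior gives $(\alpha,\beta)=(0,0)$ mass $(1-1/J)^J/2\ge1/8$, which proves L2.

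For L1, sort the covariates by their features. The inclusion log-odds are an affine function of the feature, clipped to a fixed interval of length at most $\log(19J)$. They are determined by the direction of monotonicity, the two cut points where clipping ends and begins, and the values at the first and last unclipped covariates.

Round these two values to a grid of mesh $1/J$ and interpolate linearly in the feature. Each log-odds changes by at most $1/J$, so the log prior probability of any model changes by at most 1. The number of rounded priors is at most
$$
2(J+1)^2\{J\log(19J)+2\}^2=O(J^5).
$$
Their sum, multiplied by $e$, is sign-blind, dominates every $\Pi_\theta$, and has total mass $O(J^5)$. ∎

## S5. Proofs for Section 4

### S5.1 Auxiliary results

Fix a design $\epsilon$, so that $V_\epsilon=1+\sigma^2\|u\|^2$, and put $\rho_\epsilon=1-1/V_\epsilon$. Define
$$
Y=\frac{u^\top(Z-Z_0u)}{\|u\|\sqrt{V_\epsilon}},\qquad\vartheta=\vartheta(\mu)=\frac{u^\top\mu}{\|u\|\sqrt{V_\epsilon}},\qquad\tilde\alpha=Z_0+\sigma\sqrt{\rho_\epsilon}\,Y .
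$$
Here $\tilde\alpha$ is the least squares estimate without covariates. Let $\perp$ denote projection orthogonally to $u$. The statistics
$$
\tilde\alpha\sim N(\alpha+\sigma\sqrt{\rho_\epsilon}\,\vartheta,\ \sigma^2/V_\epsilon),\qquad Y\sim N(\vartheta,1),\qquad Z_\perp\sim N(\mu_\perp,I_{J-1})
$$
are independent and jointly sufficient.

With a flat prior on $\alpha$, the posterior of $\mu$ is proportional to $\varphi(Y-\vartheta)\varphi(Z_\perp-\mu_\perp)\Pi(d\mu)$. Writing $\hat\vartheta=E(\vartheta\mid y)$, we have
$$
\hat\alpha=\tilde\alpha-\sigma\sqrt{\rho_\epsilon}\,\hat\vartheta=Z_0+\sigma\sqrt{\rho_\epsilon}\,(Y-\hat\vartheta).
$$
The two expressions give, respectively,
$$
R_\epsilon=\frac1{V_\epsilon}+\rho_\epsilon E(\hat\vartheta-\vartheta)^2,\qquad\sqrt{R_\epsilon}\le1+\{E(Y-\hat\vartheta)^2\}^{1/2}. \tag{S5}
$$
The inequality also holds when $\Pi$ depends on the data.

**Lemma S5.** *Let $f(x)=e^{-|x|}/2$ and $k_q=\varphi+q\,\varphi*f$, where $q\in(0,1]$. Then $|(\varphi*f)'|\le\varphi*f$ and*
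$$
|k_q'/k_q|\le B_q:=2+\sqrt{2\log(4/q)} .
$$

*Proof.* The first claim follows from $|f'|=f$ almost everywhere. Jensen's inequality gives $\varphi*f(x)\ge e^{-|x|-1}/2$, so
$$
\varphi(x)/k_q(x)\le\min\{1,(4/q)e^{-(|x|-1)^2/2}\}.
$$
The function $xe^{-(x-1)^2/2}$ decreases for $x\ge2$. Treating $|x|\le B_q-1$ and $|x|>B_q-1$ separately, we obtain $|x|\varphi(x)/k_q(x)\le B_q-1$. The Laplace component contributes at most 1 to $|k_q'/k_q|$. ∎

### S5.2 Proof of Proposition 4.2

Let $\epsilon$ be the observed signs, so that $\rho_\epsilon=\rho_d$. Under $\Pi_q$ we can write $\mu=\mu'+c\sqrt{V_\epsilon}\,u/\|u\|$. Here $\mu'$ has prior $\Pi$ and, independently, $c$ has prior $\delta_0+qf(c)\,dc$, where $\delta_0$ is the point mass at zero. Then $\mu_\perp=\mu'_\perp$ and $\vartheta=\vartheta(\mu')+c$. Therefore
$$
E(Y-\vartheta\mid\mu',y)=-(k_q'/k_q)\{Y-\vartheta(\mu')\}.
$$
By Lemma S5, the posterior mean $\hat\vartheta_q$ under $\Pi_q$ satisfies $|Y-\hat\vartheta_q|\le B_q$ for every $y$ and every $\Pi$. The first assertion follows from (S5).

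Now let $\Pi$ be a fixed probability measure. Let $m_0,m_1$ be the marginal densities of $(Y,Z_\perp)$ under $\Pi$ and $\Pi*\mathcal L$, and let $\hat\vartheta^{(0)},\hat\vartheta^{(1)}$ be the corresponding posterior means. Then
$$
\hat\vartheta_q-\hat\vartheta^{(0)}=p\,(\hat\vartheta^{(1)}-\hat\vartheta^{(0)}),\qquad p=\frac{qm_1}{m_0+qm_1}.
$$
Take expectations with $\mu\sim\Pi$. We have $Ep^4\le Ep\le q$. The first claim of Lemma S5 gives $|Y-\hat\vartheta^{(1)}|\le1$. Moreover, $Y-\hat\vartheta^{(0)}$ is a conditional expectation of the standard normal variable $G=Y-\vartheta$. By Cauchy–Schwarz and Jensen's inequality,
$$
E(\hat\vartheta_q-\hat\vartheta^{(0)})^2\le\sqrt q\,\{E(1+|G|)^4\}^{1/2}\le5\sqrt q .
$$
By (S5) and the orthogonality property of conditional expectations, the increase in average relative risk is $\rho_\epsilon$ times the left side. ∎

### S5.3 Proof of Theorem 4.1

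*(a)* Let $\Pi$ be $\delta_0$ plus a multiple of Lebesgue measure. For $N\ge1$, choose the multiple so that the posterior probability $p$ of the atom satisfies
$$
\frac p{1-p}=e^{(W-Y^2)/2},\qquad W=s+N\sqrt s-\|Z_\perp\|^2 .
$$
The multiple depends only on $(s,V,N)$, so the prior is sign-blind. We have $\hat\vartheta=(1-p)Y$, and hence
$$
(Y-\hat\vartheta)^2\le Y^2\min(1,e^{W-Y^2})\le W_++1 .
$$
For every $\mu$, the variable $\|Z_\perp\|^2$ is stochastically at least $\chi^2_{s-1}$. Thus $EW_+\le N\sqrt s+1+\sqrt{2s}$, and (S5) gives $\sup_\beta R_\epsilon(\beta)\le(2N+9)\sqrt s$.

At $\mu=0$ we have $Y^2+\|Z_\perp\|^2\sim\chi^2_s$. This exceeds $s+N\sqrt s/2$ with probability at most $8/N^2$, and otherwise $1-p\le e^{-N/4}$. Therefore
$$
E\hat\vartheta^2\le e^{-N/2}+\sqrt{24}/N .
$$
Choose $N$ to make this at most $\delta$, and apply (S5).

*(b)* Let $\Pi$ be the law of
$$
\mu=\sqrt V\sum_{i=1}^mc_iu_i .
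$$
Here $P(m=i)=2^{-i-1}$ for $i\ge0$, the $c_i$ have density $f$, the $u_i$ are uniform on $\{\pm s^{-1/2}\}^s$, and all these variables are independent. This prior is sign-blind and has mass $1/2$ at zero.

Under $\Pi$ we have $\vartheta=\sum_{i\le m}c_iu^\top u_i$, and so $E_\Pi\vartheta^2=2/s$. The marginal density of $(Y,Z_\perp)$ is at least half its density at $\mu=0$. Consequently, at $\mu=0$,
$$
E\hat\vartheta^2\le2E_\Pi\vartheta^2=4/s .
$$
With (S5), this proves the bound on $R_\epsilon(0)$.

For the maximum risk, condition on $m\ge1$ and $u_1=\pm u$. This event has probability $q=2^{-s}$. Given it, the first summand has law $\mathcal L$, and the remaining sum independently has law $\Pi$. Thus $\Pi\ge q\,\Pi*\mathcal L$, which means that
$$
\Pi\le\Pi_q\le2\Pi .
$$
The posterior expectation of a non-negative function under $\Pi$ is therefore at most twice that under $\Pi_q$. Under $\Pi_q$, with $x=Y-\vartheta(\mu')$, Lemma S5 gives
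$$
E\big(e^{\pm(Y-\vartheta)}\mid\mu',y\big)=e^{1/2}\,\frac{k_q(x\mp1)}{k_q(x)}\le e^{1/2+B_q}.
$$
By Jensen's inequality, the posterior mean under $\Pi$ satisfies
$$
|Y-\hat\vartheta|\le B_q+\tfrac12+\log2\le\sqrt{2s\log2}+5 .
$$
The bound on the maximum risk follows from (S5).

Finally, the joint prior $(d\alpha/\sigma)\,\Pi(d\mu)$ gives mass 1 to each strip in L1. If $\eta s=1+\log V$ and $\beta^0=0$, it gives $\mathcal B$ mass at least $V^{-1/2}\ge e^{-\eta s}$. This verifies L1–L2. ∎
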